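# Language-based Games Beyond Compactness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bjorndahl, Halpern, and Pass showed that finitely specified games over the language of belief have rationalizable strategies, using a compactness condition imposed at every situation. For finite game forms with at least two players, we show that the condition may fail on any *negligible* set of beliefs. For example, it need only hold at the finitely many beliefs expressing common belief in a pure strategy profile, and at all but countably many beliefs with no isolated possibility. For countable sets of failures, and for sets given by common-belief events, we determine exactly when existence is guaranteed. The same argument strictly weakens the hypothesis of Jagau and Perea's existence theorem for static psychological games. Finally, we characterize the subformula-closed sets of common-belief formulas that can be added to the language so that every finitely specified game still has a rationalizable strategy. For finite sets, the criterion is decidable.

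## 1. INTRODUCTION

Every finite classical game has rationalizable strategies: whatever the payoffs, it is consistent to suppose that rationality is commonly believed. This guarantee is lost when utility depends on beliefs, as it does in *psychological games* [7] and in the *language-based games* of Bjorndahl, Halpern, and Pass [3]. In the latter, utility is assigned to complete descriptions of play in a chosen language, and the "deeply surprising proposal" of [3] has no rationalizable strategy.

The main theorem of [3] restores the guarantee for games that are finitely specified in the language of strategies and individual beliefs. The full version [4] derives it from a compactness condition, (CR), which says that every failure of rationality has a finite explanation. Jagau and Perea [8] prove existence in static psychological games under an analogous condition, *preservation of rationality at infinity*. Continuity of utility plays a similar role for dynamic games [2].

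All of these hypotheses constrain preferences at every hierarchy of beliefs. A player who cares whether something is commonly believed can easily violate them, since finitely many levels of belief do not in general establish common belief.

*Example 1. A reputation for surprises.* Bob either proposes to Alice ($p$) or does not ($q$); Alice has no move. Write $B_A$ and $B_B$ for their certainty operators and $CB$ for common belief. Bob's *default* is to play $q$ if $B_BB_Ap$, and $p$ otherwise. The formula

$$\psi_0 := (p\wedge B_B\neg B_Ap)\vee(q\wedge B_B\neg B_Aq)$$

says that he is sure of surprising her. He dislikes having a reputation for this, so if $B_BB_A\,CB\psi_0$ holds, he prefers the opposite of his default. His utility is 1 if he acts as described and 0 otherwise.

Suppose first that nobody is ever uncertain. Then Bob plays $x_0$, is sure that Alice is sure that he plays $x_1$, and so on. Common belief of rationality requires that $x_k=x_{k+1}$ exactly when the tail $x_{k+1}x_{k+2}\cdots$ alternates forever. No sequence has this property: if no tail alternates then the whole sequence does, and if some tail alternates then its first two terms are equal.

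Compactness fails too. Proposing is rational if $x_1x_2\cdots$ follows $qpqp\cdots$ for a long time and then breaks the pattern, but not if it follows the pattern forever.

Nevertheless, the game has rationalizable strategies. Let Bob have types $b_p$ and $b_q$, playing $p$ and $q$, and let Alice have types $a_p$ and $a_q$, where $a_x$ is sure of $b_x$. Let $b_q$ be sure of $a_p$, and let $b_p$ consider both of Alice's types possible. Then $CB\psi_0$ is false everywhere and Bob always follows his default. □

We will see that *every* game finitely specified using $CB\psi_0$ and individual beliefs has a rationalizable strategy. The explanation rests on the notion of a *convention*: a self-contained set of types that restricts what players do, but lets them hold any belief about the other types in the set. The event $CB\psi_0$ contains no convention, and for that reason it can always be avoided.

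We obtain three kinds of results, all for finite game forms with at least two players.

First, rationalizable strategies exist whenever compactness fails only on a set of beliefs that is meager in every minimal convention (Theorem 1). This allows arbitrary failures at all beliefs arising in finite structures, except the finitely many *pure* beliefs, which express common belief in a strategy profile. It simultaneously allows failures at countably many other non-pure beliefs, and on countably many common-belief events containing no convention. The existence theorems of [3, 4] are the case of no failures. We strengthen that of [8] in a similar way (Theorem 3).

Second, the restrictions concerning pure beliefs and conventions cannot be relaxed, except for players who have only one strategy (Theorem 2).

Third, we characterize the subformula-closed extensions of the language by common-belief formulas in which the main theorem of [3] remains true. The criterion is decidable when finitely many such formulas are added (Theorem 4).

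Several of our tools are borrowed. Minimal conventions are an analogue, for hierarchies, of the minimal curb sets of Basu and Weibull [1]. The category arguments use standard facts about spaces of compact sets [10]. Our counterexamples generalize the deeply surprising proposal and follow the pattern of Yablo's paradox [13], which Karimi [9] has put to a different epistemic use. The decision procedure adapts Pratt's elimination method [12].

Section 2 fixes the framework, Section 3 gives further examples, and Section 4 proves the theorems.

## 2. FOUNDATIONS

### 2.1 Structures and rationality

Throughout, $\Gamma=(N,(\Sigma_i)_{i\in N})$ is a game form with finitely many players, at least two, and finite strategy sets that are not all singletons. Let $\Sigma=\prod_i\Sigma_i$. The language $\mathcal L_B$ is generated from the propositions $play_i(\sigma_i)$ by $\neg$, $\wedge$, and the operators $B_i$. Allowing $CB$ as well gives $\mathcal L_{CB}$.

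As in [3], a **structure** $M$ has a nonempty topological space $\Omega$ of states. It gives each player $i$ at each state $\omega$ a strategy $s_i(\omega)$ and a probability measure $Pr_i(\omega)$ on $\Omega$, with support $Pr_i[\omega]$. Both $s_i$ and $Pr_i$ are constant on $\{\omega\}\cup Pr_i[\omega]$. As usual, open sets are measurable and supports have measure one.

An **$i$-step** goes from $\omega$ to a state in $Pr_i[\omega]$. The formula $B_i\varphi$ holds at $\omega$ if $\varphi$ holds after every $i$-step, and $CB\varphi$ holds if $\varphi$ holds at every state reachable in one or more steps. A nonempty set of states closed under steps is a *substructure*, in which truth values are unchanged.

For $\mathcal L_B\subseteq\mathcal L\subseteq\mathcal L_{CB}$, an **$\mathcal L$-situation** is the set of $\mathcal L$-formulas true at some state. An **$\mathcal L$-game** gives each player a real-valued utility $u_i$ on situations. It is **finitely specified** if each $u_i$ is a finite linear combination of indicator functions of formulas.

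To evaluate a deviation by $i$ to $\sigma_i$, adjoin to $M$ a disjoint copy $\{\omega^+:\omega\in\Omega\}$ of its state space. At $\omega^+$, player $i$ plays $\sigma_i$ and has the copy of $Pr_i(\omega)$. Each $j\ne i$ plays $s_j(\omega)$ and has the original $Pr_j(\omega)$. Let $\hat u_i(\sigma_i,\omega)$ be $i$'s utility for the situation at $\omega^+$. For $\mathcal L_B$ this is the definition of [3], because $\omega$ and $\omega^+$ agree on the formulas that mention $i$'s strategy only inside another player's belief operator.

The formula $RAT_i$ holds at $\omega$ if the expectations of the functions $\hat u_i(\sigma_i,\cdot)$ over $Pr_i[\omega]$ exist and are maximized by $s_i(\omega)$. Put $RAT=\bigwedge_iRAT_i$. A strategy $\sigma_i$ is **rationalizable** if $play_i(\sigma_i)\wedge CB(RAT)$ is satisfiable. Passing to a substructure shows that a game has a rationalizable strategy if and only if $RAT$ is valid in some structure.

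### 2.2 Situations as types

We use a standard representation of qualitative belief hierarchies [6, 11]. Let $\mathcal K(X)$ be the set of nonempty closed subsets of $X$. Define finite discrete spaces

$$T_i^0=\Sigma_i,\qquad T_i^{m+1}=\Sigma_i\times\mathcal K(T^m_{-i}),$$

where $-i$ indicates a product over the other players. The truncation $T_i^1\to T_i^0$ forgets the second coordinate, and each later truncation applies the preceding one to the members of that coordinate. These maps are onto. Their inverse limit $T_i$ is the compact metrizable space of **types** of $i$. We write $t|m$ for truncation to depth $m$, also for profiles and sets.

A coherent sequence of nonempty subsets of the spaces $T^m_{-i}$ determines a unique nonempty closed subset of $T_{-i}$. Hence

$$T_i=\Sigma_i\times\mathcal K_i,\qquad\text{where }\mathcal K_i:=\mathcal K(T_{-i}).$$

We call the second coordinate $K(t)$ of a type $t$ its **belief**. The basic neighborhoods of $K\in\mathcal K_i$ are the sets $\{K':K'|m=K|m\}$. We repeatedly use the following consequence: if $A$ is dense in a closed set $X\subseteq T_{-i}$, then the nonempty finite subsets of $A$ are dense in $\mathcal K(X)$.

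A state $\omega$ determines types $\tau_i(\omega)$ by $\tau_i(\omega)|0=s_i(\omega)$ and

$$\tau_i(\omega)|(m+1)=\bigl(s_i(\omega),\ \{\tau_{-i}(\omega')|m:\omega'\in Pr_i[\omega]\}\bigr).$$

Write $K_i(\omega)$ for the belief of $\tau_i(\omega)$. An $i$-step preserves $\tau_i$. By induction, the truth of an $\mathcal L_B$-formula of modal depth at most $m$ depends only on $\tau(\omega)|m$, and only on $\tau_i(\omega)|m$ if the formula begins with $B_i$. Conversely, each element of $T_i^m$ is defined by a formula, which gives $i$'s strategy and, recursively, lists exactly the truncated profiles he considers possible.

Every $t\in T=\prod_iT_i$ occurs at some state. For each belief $K$, choose a measure with positive weights on a countable dense subset of $K$ and no weight elsewhere. Take $\Omega=T$, read strategies off the types, and let $Pr_i(t)$ be the chosen measure on $\{t_i\}\times K(t_i)$. In such a **canonical structure**, $\tau(t)=t$ by induction on depth.

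We therefore identify $\mathcal L_B$-situations with elements of $T$. A deviation by $i$ changes the strategy of $t_i$ and preserves $K(t_i)$ and $t_{-i}$.

### 2.3 Compactness and its failures

Fix an $\mathcal L_B$-game. Let $J_i$ be the set of types that $i$ has at some state, in some structure, satisfying $RAT_i$. Call a subset of $T_i$ **total** if every $K\in\mathcal K_i$ is the belief of one of its members.

PROPOSITION 1. *Each $J_i$ is total. There is a structure $M^*$ realizing every situation, in which $RAT_i$ holds at $\omega$ exactly when $\tau_i(\omega)\in J_i$.*

PROOF. Choose the weights in a canonical structure to decrease fast enough that all expected utilities converge absolutely. For each $K$, some strategy then maximizes expected utility, which gives totality.

For each $t\in T_i$, choose a state $\omega_t$ of some structure with $\tau_i(\omega_t)=t$, satisfying $RAT_i$ if $t\in J_i$. Let $Z_t=Pr_i[\omega_t]$, with its topology and measure, and label its points by their situations. All these labels have $i$th coordinate $t$.

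We build $M^*$ in layers. Layer 0 is a discrete copy of $T$, each point labeled by itself and owned by no player. For each state $\omega$ in a layer and each player $i$ who does not own it, put a fresh copy of $Z_t$ in the next layer, where $t$ is the $i$th coordinate of the label of $\omega$. Player $i$ owns this copy, and its measure is his measure both at $\omega$ and throughout the copy. Take the topological sum of all the pieces, and read strategies off the labels.

The result is a structure. At any state whose label has $i$th coordinate $t$, player $i$'s support is a labeled copy of $Z_t$. Induction on depth shows that the situation of every state is its label. So $i$'s expected utilities at such a state equal those at $\omega_t$, and the claim follows. □

The compactness condition of [4] is the following.

(CR) Every situation incompatible with $RAT$ has a finite subset incompatible with $RAT$.

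By Proposition 1, the situations compatible with $RAT$ form the set $J=\prod_iJ_i$. Thus (CR) says that each $J_i$ is closed. We say that (CR) **fails at** $K\in\mathcal K_i$ if $(\sigma_i,K)\in\overline{J_i}\setminus J_i$ for some $\sigma_i$.

A **family** of beliefs is a tuple $\mathcal D=(\mathcal D_i)_i$ with $\mathcal D_i\subseteq\mathcal K_i$; set operations on families are coordinatewise. The game is **compact outside $\mathcal D$** if there are closed total sets $F_i\subseteq T_i$ such that

$$t\in F_i\text{ and }K(t)\notin\mathcal D_i\quad\Longrightarrow\quad t\in J_i.$$

This holds if (CR) fails only at beliefs in $\mathcal D$: take $F_i=\overline{J_i}$. It also holds if we start from a game satisfying (CR) and change each $u_i$ arbitrarily where $i$'s belief lies in $\mathcal D_i$: take $F_i$ to be the original $J_i$.

A **rule** is a tuple of maps $g_i:\mathcal K_i\to\Sigma_i$. It has **depth $m$**, for $m\ge1$, if each $g_i(K)$ depends only on $K|(m-1)$. A structure **follows** $g$ if $s_i(\omega)=g_i(K_i(\omega))$ for all $i$ and $\omega$. The *game of $g$* pays 1 to a player who obeys the rule and 0 to one who does not. In this game $J_i=\{(g_i(K),K):K\in\mathcal K_i\}$, and $RAT$ is valid exactly in the structures that follow $g$.

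### 2.4 Conventions

A **rectangle** is a nonempty product $Y=\prod_iY_i\subseteq T$. It is **belief-closed** if $K(t)\subseteq Y_{-i}$ for all $i$ and $t\in Y_i$. In that case, in any structure, the states with situations in $Y$ are closed under steps. For a compact belief-closed rectangle $E$, let $\mathcal K[E]$ be the family $(\mathcal K(E_{-i}))_i$ of beliefs that are sure of $E$.

Common belief supplies examples. For $\psi\in\mathcal L_B$, the formula $B_i(\psi\wedge CB\psi)$ is equivalent to an infinite conjunction of $\mathcal L_B$-formulas beginning with $B_i$. It therefore defines a closed set $E_i^\psi\subseteq T_i$. The product $E^\psi$ is the set of situations where $CB\psi$ holds. If nonempty, it is belief-closed, as one sees in a canonical structure.

A **convention** is a compact belief-closed rectangle $C$ such that, for each $i$, every $K\in\mathcal K(C_{-i})$ is the belief of some type in $C_i$. It is **minimal** if it contains no other convention.

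For $\sigma\in\Sigma$, let $z^\sigma$ be the situation of the one-state structure in which $\sigma$ is played. Then $\{z^\sigma\}$ is a minimal convention. We call the beliefs $\{z^\sigma_{-i}\}$ **pure**.

## 3. EXAMPLES

The following examples use the game form of Example 1.

*Example 2. A single failure.* In the deeply surprising proposal of [3], Bob receives 1 for playing $p$ if Alice's type is $z_A^q$, receives 1 for playing $q$ if it is anything else, and receives 0 otherwise. So $(p,K)\in J_B$ exactly when $z_A^q\in K$, and $(q,K)\in J_B$ exactly when $K\neq\{z_A^q\}$. Thus (CR) fails at just one belief, which is pure. Theorem 2 shows that purity is essential to this counterexample. □

*Example 3. No finite explanation.* Let Bob reverse his default at every finite belief that is not pure, and follow it elsewhere. No finite structure follows this rule. Indeed, a pure belief of Bob leads to a state with situation $z^p$ or $z^q$, and both violate the rule. So in a finite structure following the rule, Bob plays $p$ exactly when $B_BB_Ap$. If he plays $p$ somewhere, then by induction his belief there is pure. If he plays $q$ everywhere, his belief is again pure.

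The game of this rule is compact outside the family of finite non-pure beliefs, since the game of the default satisfies (CR). By Theorem 1 it has a rationalizable strategy, although only infinite structures witness this. □

*Example 4. Surprise is not a convention.* The event $E^{\psi_0}$ contains no convention. Suppose that $C$ were one, and let $X$ be the set of strategies used by Bob's types in $C$. For each $x\in X$, some type of Alice in $C$ is sure of $x$. Some type of Bob in $C$ considers all of these types possible. Whichever $x\in X$ he plays, he considers $B_Ax$ possible. He therefore violates $\psi_0$, and by introspection also $B_B\psi_0$. □

## 4. EXISTENCE

### 4.1 Negligible families

A family $\mathcal D$ is **negligible** if $\mathcal D_i\cap\mathcal K(C_{-i})$ is meager in $\mathcal K(C_{-i})$ for every minimal convention $C$ and every $i$. This notion does not depend on the utilities. It is preserved by subfamilies and countable unions.

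Call a rectangle $A$ **responsive** if, for each $i$, every nonempty finite subset of $A_{-i}$ is the belief of a type in $A_i$.

PROPOSITION 2. *(a) Every compact responsive rectangle contains a minimal convention. (b) Every responsive rectangle contained in a minimal convention is dense in it.*

PROOF. If $A$ is responsive, then every $K\in\mathcal K(\overline A_{-i})$ is the belief of a type in $\overline A_i$. This is because the beliefs of those types form a compact set containing all nonempty finite subsets of $A_{-i}$. In particular, $\overline A$ is responsive.

The intersection of a chain of compact responsive rectangles $A^\alpha$ is a compact rectangle. It is responsive, since for any nonempty finite $K\subseteq\bigcap_\alpha A^\alpha_{-i}$, the sets $\{\sigma_i:(\sigma_i,K)\in A_i^\alpha\}$ form a chain of nonempty finite sets. By Zorn's lemma, every compact responsive rectangle contains a minimal one, $C$.

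The sets $\{t\in C_i:K(t)\subseteq C_{-i}\}$ form a compact responsive rectangle, which must equal $C$. So $C$ is belief-closed and, by the first paragraph, a convention. Conventions are compact and responsive, so $C$ is a minimal convention. This proves (a). For (b), apply (a) to the closure of the given rectangle. □

PROPOSITION 3. *If $C$ is a minimal convention and $\mathcal D$ is negligible, there is a belief-closed rectangle $Y\subseteq C$ none of whose types has its belief in $\mathcal D$.*

PROOF. Let $\mathcal U$ be dense and open in $\mathcal K(C_{-i})$, and consider the relatively open set $U=\{t\in C_i:K(t)\in\mathcal U\}$. The beliefs of types in $\overline U$ form a compact set containing $\mathcal U$, hence all of $\mathcal K(C_{-i})$. So $\overline U\times C_{-i}$ is responsive, and $U$ is dense in $C_i$ by Proposition 2(b).

Next, if $V$ is dense and open in $C_{-i}$, then $\{K:K\subseteq V\}$ is dense and open in $\mathcal K(C_{-i})$. By taking countable intersections, both observations remain true with "comeager" in place of "dense and open".

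Now put

$$Y_i^0=\{t\in C_i:K(t)\notin\mathcal D_i\},\qquad Y_i^{k+1}=\{t\in Y_i^k:K(t)\subseteq Y^k_{-i}\}.$$

A finite product of comeager sets is comeager, so by induction every $Y_i^k$ is comeager in $C_i$. By the Baire category theorem, $Y_i=\bigcap_kY_i^k$ is nonempty. The product of these sets is belief-closed and avoids $\mathcal D$. □

The next proposition identifies some negligible families.

PROPOSITION 4. *The following are negligible:*

*(a) any single non-pure belief;*

*(b) the family of all non-pure beliefs that have an isolated point, which includes all finite or countable non-pure beliefs;*

*(c) $\mathcal K[E]$, for any compact belief-closed rectangle $E$ containing no convention.*

PROOF. Fix a minimal convention $C$. If $C$ is a singleton, belief-closure gives $C=\{z^\sigma\}$ for some $\sigma$. Then $\mathcal K(C_{-i})$ contains only a pure belief, and there is nothing to prove for (a) and (b).

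Suppose that $C$ is not a singleton. For $i\ne j$ we have $|C_i|\ge|\mathcal K(C_j)|$. If all factors were finite, a largest one $C_j$ would give $|C_i|\ge2^{|C_j|}-1>|C_j|$, a contradiction. So some factor is infinite, and hence all are. The closed set $C_i'$ of non-isolated points of $C_i$ is therefore nonempty.

Let $K\subseteq C'_{-i}$ be nonempty and finite. Choose distinct $y_r\in C_{-i}\setminus K$ converging to a point of $K$. The distinct beliefs $K\cup\{y_r\}$ converge to $K$. For some $\sigma_i$, infinitely many of the types $(\sigma_i,K\cup\{y_r\})$ lie in $C_i$, so $(\sigma_i,K)\in C_i'$. Thus $C'$ is responsive, and $C'=C$ by Proposition 2(b).

It follows that $C_{-i}$ has no isolated points. Neither does $\mathcal K(C_{-i})$, since the finite sets are dense in it and we have just seen that none of them is isolated. This proves (a).

For each of the countably many clopen $V\subseteq C_{-i}$, the set $\{K:|K\cap V|=1\}$ is closed in $\mathcal K(C_{-i})$. It has empty interior, because we can add to $K$ a new point arbitrarily close to its point in $V$. Every belief in $\mathcal K(C_{-i})$ with an isolated point lies in one of these sets. This proves (b).

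For (c), let $C$ be any minimal convention and put $A_i=C_i\setminus E_i$. Some $A_j$ is nonempty, since $C\not\subseteq E$. As $E$ is belief-closed, any type in $C_i$ whose belief is not contained in $E_{-i}$ belongs to $A_i$. Applied to singleton beliefs with $j$th coordinate in $A_j$, this shows that every $A_i$ is nonempty. It also shows that $A$ is responsive. Hence $A$ is dense and open in $C$. The beliefs contained in $A_{-i}$ then form a dense open subset of $\mathcal K(C_{-i})$ disjoint from $\mathcal K(E_{-i})$. □

We can now prove our first main result.

THEOREM 1. *Every $\mathcal L_B$-game on $\Gamma$ that is compact outside a negligible family has a rationalizable strategy. In particular, this holds if (CR) fails only within a countable union of the families listed in Proposition 4.*

PROOF. Let $\mathcal D$ be the family, and let the sets $F_i$ witness compactness outside $\mathcal D$. Their product is compact and responsive, so it contains a minimal convention. Proposition 3 gives a belief-closed rectangle $Y\subseteq\prod_iF_i$ that avoids $\mathcal D$. Thus $Y\subseteq J$. The states of $M^*$ with situations in $Y$ form a substructure in which $RAT$ is valid. □

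### 4.2 Sharpness

We next show that a failure of compactness confined to any one convention can destroy existence.

PROPOSITION 5. *For every convention $C$ there is a rule $g$ that is locally constant outside $\mathcal K[C]$ and is followed by no structure. If $C=\{z^\sigma\}$ and $|\Sigma_i|\ge2$, we can take $g_j$ to be constant for all $j\ne i$.*

PROOF. We may assume that $C$ is minimal. It then contains at most one of the situations $z^\sigma$, so we can choose $\sigma^*$ with $z^{\sigma^*}\notin C$. For $K\subseteq C_{-i}$, set $g_i(K)=\sigma_i^*$.

For any other $K$, let $m=m(K)$ be least with $K|m\not\subseteq C_{-i}|m$; it exists because $C_{-i}$ is closed. Choose $g_i(K)$, depending only on $K|m$, so that

$$(g_i(K),K)|m\in C_i|m.\tag{1}$$

For $m=0$ this is clearly possible. For $m>0$, some finite $K'\subseteq C_{-i}$ has $K'|(m-1)=K|(m-1)$, and we use the strategy of a type in $C_i$ with belief $K'$. The rule is locally constant outside $\mathcal K[C]$.

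Suppose that $M$ follows $g$. No state has its situation in $C$. Otherwise, $\sigma^*$ would be played there and at every reachable state, and the situation would be $z^{\sigma^*}$. Nor can we have $K_i(\omega)\subseteq C_{-i}$, since an $i$-step followed by a $j$-step, with $j\ne i$, would then reach a situation in $C$.

So $m(K_i(\omega))$ is always defined. Let $m$ be its least value over all $i$ and $\omega$. By (1), $\tau_j(\omega)|m\in C_j|m$ for all $j$ and $\omega$. Hence $K_i(\omega)|m\subseteq C_{-i}|m$ for all $i$ and $\omega$, which is false where the least value is attained.

For the last claim, let $\sigma^*$ differ from $\sigma$ only in coordinate $i$. Then (1) forces $g_j\equiv\sigma_j$ for $j\ne i$. □

THEOREM 2. *Let $\mathcal D=\mathcal A\cup\bigcup_k\mathcal K[E^k]$, where the $E^k$ are at most countably many compact belief-closed rectangles, and all but countably many beliefs in $\mathcal A$ have an isolated point. The following are equivalent:*

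*(i) every $\mathcal L_B$-game on $\Gamma$ that is compact outside $\mathcal D$ has a rationalizable strategy;*

*(ii) every $\mathcal L_B$-game on $\Gamma$ in which (CR) fails only within $\mathcal D$ has a rationalizable strategy;*

*(iii) no $E^k$ contains a convention, and $\mathcal A$ contains no pure belief of a player with at least two strategies.*

PROOF. That (i) implies (ii) follows from Section 2.3. In the game of a rule, (CR) cannot fail where the rule is locally constant, so Proposition 5 shows that (ii) implies (iii).

Assume (iii). A player with one strategy has $J_i=T_i$, so his beliefs can be deleted from $\mathcal A$ without affecting compactness outside $\mathcal D$. The remaining family is negligible by Proposition 4, and Theorem 1 gives (i). □

This equivalence is only for families of the stated form; we do not characterize arbitrary families.

### 4.3 Psychological games

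Let $\mathcal H_i$ be the universal space of $i$'s probabilistic belief hierarchies about strategies, with its canonical homeomorphism $\delta:\mathcal H_i\to\Delta(\Sigma_{-i}\times\mathcal H_{-i})$ [5]. A **static psychological game** has measurable utilities $w_i:\Sigma_i\times\mathcal H_i\to\mathbb R$. A strategy is rational for $h$ if it maximizes $w_i(\cdot,h)$.

The game **preserves rationality at infinity at $h$** if a strategy is rational for $h$ whenever, for every $m$, it is rational for some hierarchy agreeing with $h$ in the first $m$ orders. Jagau and Perea [8] show that common belief in rationality is possible if this holds at every $h$. Call $h$ *atomless* if $\delta(h)$ has no atoms.

THEOREM 3. *Suppose that a static psychological game on $\Gamma$ preserves rationality at infinity at the finitely many hierarchies expressing common belief in a pure strategy profile, and at all but countably many atomless hierarchies. Then every player has a hierarchy expressing common belief in rationality.*

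PROOF. For $K\in\mathcal K_i$, define a measure $\mu_K$ on $K$ as follows. Start with the uniform distribution on $K|0$, and divide the mass of each element of $K|m$ equally among its extensions in $K|(m+1)$. The depth-$m$ marginal of $\mu_K$ depends only on $K|m$ and has that set as its support. If $K$ has no isolated point, mass is split infinitely often along every point of $K$, so $\mu_K$ is atomless.

The continuous maps $K\mapsto\mu_K$ define a type space, and so induce hierarchies $\beta_i(K)\in\mathcal H_i$. The measure $\delta(\beta_i(K))$ is the image of $\mu_K$ under the maps $(\sigma_j,K_j)\mapsto(\sigma_j,\beta_j(K_j))$. By induction on $m$, using the property of the marginals just noted, $K|m$ and the first $m+1$ orders of $\beta_i(K)$ determine each other. Hence $\beta_i$ is continuous and injective. It sends pure beliefs to hierarchies expressing common belief in a pure profile, and beliefs without isolated points to atomless hierarchies.

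Consider the $\mathcal L_B$-game that pays $w_i(\sigma_i,\beta_i(K))$ to the type $(\sigma_i,K)$. That type lies in $J_i$ exactly when $\sigma_i$ is rational for $\beta_i(K)$. If (CR) fails at $K$, then preservation of rationality fails at $\beta_i(K)$. So (CR) fails at no pure belief, and at only countably many beliefs without isolated points.

By Proposition 4 and the proof of Theorem 1, there is a belief-closed rectangle $Y\subseteq J$. For $t\in Y_i$, the hierarchy $\beta_i(K(t))$ gives probability one to a compact set of rational strategy–hierarchy profiles that come from $Y_{-i}$. By induction on $k$, all these hierarchies express $k$-fold belief in rationality for every $k$. □

This hypothesis is strictly weaker than that of [8]. If Bob reverses his default only at the two hierarchies that are certain of $pqpq\cdots$ and of $qpqp\cdots$, then preservation fails at exactly those two hierarchies, and Theorem 3 applies.

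### 4.4 Common belief in the underlying language

Let $\Psi$ be a set of $\mathcal L_{CB}$-formulas of the form $CB\psi$. We assume that it is **subformula-closed**, meaning that it contains every subformula of its members that begins with $CB$. Let $\mathcal L[\Psi]$ be generated from $\Psi$ and the primitive propositions by $\neg$, $\wedge$, and the $B_i$.

Call $\Psi$ **safe** if every finitely specified $\mathcal L[\Psi]$-game on $\Gamma$ has a rationalizable strategy. The main theorem of [3] says that $\emptyset$ is safe. A finitely specified game uses finitely many formulas, so $\Psi$ is safe exactly when all its finite subformula-closed subsets are. We therefore fix a finite $\Psi$.

For an assignment $v:\Psi\to\{\top,\bot\}$, call a structure **$v$-constant** if each $\theta\in\Psi$ has the value $v(\theta)$ at every state. For $\varphi\in\mathcal L[\Psi]$, let $\varphi^v\in\mathcal L_B$ result from replacing its outermost $CB$-subformulas by their values. Fix $d\ge1$ greater than the modal depth of $\psi^v$ for all $CB\psi\in\Psi$ and all $v$.

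We first describe $v$-constancy in terms of types. A type of $i$ is **admissible** if it satisfies $B_i\psi^v$ whenever $v(CB\psi)=\top$. Each $CB\psi$ with value $\bot$ gives a **target**: the set of types, of any player $i$, that satisfy $\neg B_i\psi^v$. The set of all types also counts as a target. Admissibility and membership in targets depend only on depth-$d$ truncations.

A **position** in a structure is a pair $(\omega,i)$, and its type is $\tau_i(\omega)$. Its **successors** are the pairs $(\omega',j)$ with $\omega'\in Pr_i[\omega]$ and $j\ne i$. A structure is $v$-constant if and only if:

(V1) the type of every position is admissible;

(V2) for every target $H$, every position leads through zero or more successors to a position with type in $H$.

Indeed, by induction on formulas, $v$-constancy is equivalent to each $CB(\psi^v)$ having the value $v(CB\psi)$ everywhere. For the value $\top$ this is (V1). For the value $\bot$, it says that from every state, and for every $i$, some chain beginning with an $i$-step reaches $\neg\psi^v$. Consecutive steps by one player can be merged, so this is (V2).

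The key fact is that rules of depth $d$ are as hard to follow as deeper ones.

PROPOSITION 6. *Fix $v$, and suppose that every rule of depth $d$ is followed by a $v$-constant structure. Then every rule of depth $m\ge d$ is followed by a finite $v$-constant structure in which each $Pr_i(\omega)$ induces the uniform distribution on $K_i(\omega)|(m-1)$.*

*Moreover, for any $v$, it is decidable whether a given rule of depth $d$ is followed by a $v$-constant structure.*

PROOF. Let $g$ have depth $m\ge d$. For nonempty $\kappa\subseteq T^{m-1}_{-i}$, put

$$t(\kappa)=(g_i(\kappa),\kappa)\in T_i^m,\qquad a(\kappa)=t(\kappa)|(m-1).$$

A *pool* $P$ is a tuple of sets $P_i\subseteq T_i^{m-1}$. Say that $\kappa$ is *available* in $P$ if $\kappa\subseteq P_{-i}$ and $t(\kappa)$ is admissible. Say that $P$ is *saturated* if $a(\kappa)\in P_i$ for every $i$ and every available $\kappa$.

For a target $H$, let $R_H(P)$ be the least pool $Z$ such that $a(\kappa)\in Z_i$ whenever $\kappa$ is available in $P$ and either

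- $t(\kappa)\in H$, or
- some $y\in\kappa$ has a coordinate $y_j\in Z_j$.

This pool can be computed in finitely many stages, starting from the empty pool. If $P$ is saturated, then $R_H(P)\subseteq P$. In that case $R_H(P)$ is saturated too, since any set available in it is available in $P$ and meets the second condition.

Start with $P^0_i=T_i^{m-1}$, and apply operators $R_H$ as long as one of them changes the pool. This gives saturated pools

$$P^0\supsetneq P^1\supsetneq\cdots\supsetneq P^r,$$

with $R_H(P^r)=P^r$ for every target $H$.

*Case 1: some $P^r_i$ is nonempty.* Each of its elements arises from an available set, so every $P_j^r$ is nonempty. We construct a finite structure following $g$.

For $b\in P_i^r$ and a target $H$, let $\kappa(b,H)$ be an available set that first puts $b$ into $R_H(P^r)$. A state assigns to each player such a pair $(b,H)$, and the topology is discrete. When player $i$ has the pair $(b,H)$, he plays the strategy of $b$ and is sure of his own pair. His measure draws the opponents' first coordinates uniformly from $\kappa(b,H)$, and their targets uniformly and independently.

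By induction on $l\le m$, his type agrees with $t(\kappa(b,H))$ to depth $l$. The induction step uses the fact that $t(\kappa(b',H'))|(m-1)=b'$ for every opponent's pair $(b',H')$. So the structure follows $g$, satisfies (V1), and has the required uniformity.

For (V2), fix $H$. Every position has a successor whose pair has second coordinate $H$. A position with pair $(b,H)$ either has its type in $H$, or has a successor with a pair $(b',H)$ such that $b'$ entered $R_H(P^r)$ at an earlier stage than $b$. So $H$ is eventually reached.

*Case 2: every $P_i^r$ is empty.* We construct a rule $h$ of depth $d$ that no $v$-constant structure follows.

Let $Q^k_i=P^k_i|(d-1)$. For nonempty $\kappa\subseteq T_{-i}^{d-1}$, let $k(\kappa)$ be the largest $k$ with $\kappa\subseteq Q^k_{-i}$, and put

$$\tilde\kappa=\{y\in P_{-i}^{k(\kappa)}:y|(d-1)\in\kappa\},\qquad h_i(\kappa)=g_i(\tilde\kappa).$$

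Then $\tilde\kappa|(d-1)=\kappa$. In particular, $h=g$ if $m=d$.

Suppose that a $v$-constant structure follows $h$. Let $k$ be largest such that $\tau_i(\omega)|(d-1)\in Q_i^k$ at every position. Then $k<r$, and $P^{k+1}=R_H(P^k)$ for some $H$. We contradict the choice of $k$ by showing that $\tau_i(\omega)|(d-1)\in Q_i^{k+1}$ at every position. The proof is by induction on the number of successors needed to reach $H$, which is finite by (V2).

Fix $(\omega,i)$ and let $\kappa=K_i(\omega)|(d-1)$. Then $k(\kappa)\ge k$ and $t(\tilde\kappa)|d=\tau_i(\omega)|d$. By (V1), $\tilde\kappa$ is available in $P^{k(\kappa)}$. It suffices to show that $a(\tilde\kappa)\in P_i^{k+1}$.

If $k(\kappa)>k$, this follows from the saturation of $P^{k(\kappa)}$. If $k(\kappa)=k$ and $\tau_i(\omega)\in H$, it follows from the first condition defining $R_H$. Otherwise, the induction hypothesis gives a successor $(\omega',j)$ and some $b\in P_j^{k+1}\subseteq P_j^k$ with $b|(d-1)=\tau_j(\omega')|(d-1)$. Lift the remaining coordinates of $\tau_{-i}(\omega')|(d-1)$ to $P^k$. This gives an element of $\tilde\kappa$ with $j$th coordinate $b$, so the second condition applies.

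The hypothesis of the first assertion excludes Case 2, and Case 1 gives its conclusion. When $m=d$, the rule $g$ is followed by a $v$-constant structure exactly in Case 1, which proves decidability. □

Our last theorem says that common-belief formulas are safe precisely when one assignment of truth values to them is compatible with all rules of bounded depth.

THEOREM 4. *For finite subformula-closed $\Psi$, and $d$ as above, the following are equivalent:*

*(i) $\Psi$ is safe;*

*(ii) for some $v$, every rule of depth $d$ is followed by a $v$-constant structure;*

*(iii) for some $v$, every finitely specified $\mathcal L[\Psi]$-game on $\Gamma$ has a finite $v$-constant structure in which $RAT$ is valid.*

*Given $\Gamma$ and $\Psi$, it is decidable whether these conditions hold.*

PROOF. Clearly (iii) implies (i). Condition (ii) is decidable by Proposition 6, since there are finitely many assignments and finitely many rules of depth $d$.

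Suppose that (ii) fails. For each $v$, choose a rule $g^v$ of depth $d$ followed by no $v$-constant structure. For each $i$, fix an opponent $j$. In any situation, let $v_i$ assign to each $\theta\in\Psi$ the truth value of $B_iB_j\theta$. Pay player $i$ 1 if he plays the strategy that $g_i^{v_i}$ prescribes for his belief, and 0 otherwise. This game is finitely specified in $\mathcal L[\Psi]$. Both $v_i$ and $K_i$ are preserved by $i$-steps and by $i$'s deviations, so $i$ is rational exactly when he plays the prescribed strategy.

Suppose that $RAT$ is valid in some structure, and choose a state at which as many members of $\Psi$ as possible are true. A true common-belief formula remains true at every reachable state. So the states reachable from the chosen one form a $v$-constant substructure, for some $v$. There $v_i=v$ for all $i$, so the substructure follows $g^v$, a contradiction. Thus (i) implies (ii).

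Finally, let $v$ witness (ii), and fix a finitely specified $\mathcal L[\Psi]$-game. A deviation can change what is commonly believed, so we need a second translation $\varphi\mapsto\varphi^{v,i}\in\mathcal L_B$. It fixes primitive propositions, commutes with $\neg$, $\wedge$, and $B_i$, and satisfies

$$(B_j\varphi)^{v,i}=B_j(\varphi^v)\quad(j\ne i),\qquad (CB\psi)^{v,i}=\begin{cases}B_i(\psi^{v,i})&\text{if }v(CB\psi)=\top,\\ \bot&\text{if }v(CB\psi)=\bot.\end{cases}$$

We claim that after any deviation by $i$ in a $v$-constant structure, $\varphi$ and $\varphi^{v,i}$ agree at every new state $\omega^+$. We argue by induction on $\varphi$. The belief cases hold because $i$-steps from new states lead to new states, while the other players' steps lead to old ones. If $v(CB\psi)=\bot$, then $\omega^+$ reaches an old state, and from there a state where $\psi$ fails. If $v(CB\psi)=\top$, every old state reachable from $\omega^+$ lies in a support of the original structure, and so satisfies $\psi$. The reachable new states are exactly those in $Pr_i[\omega^+]$, so $CB\psi$ reduces to $B_i\psi$. This proves the claim.

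Translating the formulas that specify $u_i$ therefore gives a function $u_i'$ on $T$ such that, in every $v$-constant structure,

$$\hat u_i(\sigma_i,\omega)=u_i'\bigl((\sigma_i,K_i(\omega)),\tau_{-i}(\omega)\bigr).$$

Choose $m\ge d$ so that every $u_i'$ depends only on depth-$(m-1)$ truncations. For nonempty $\kappa\subseteq T^{m-1}_{-i}$, let $g_i(\kappa)$ be a strategy $\sigma_i$ maximizing

$$\sum_{y\in\kappa}u_i'\bigl((\sigma_i,\kappa)|(m-1),\,y\bigr).$$

In the structure that Proposition 6 provides for $g$, these sums are $|\kappa|$ times the expected utilities. So $RAT$ is valid there, which proves (iii). □

We close with two consequences. Together with Example 4, the first justifies the claim made after Example 1.

COROLLARY 1. *(a) The set of all $CB\psi$ such that $\psi\in\mathcal L_B$ and $E^\psi$ contains no convention is safe. (b) For the game form of Example 1, there is no largest safe set.*

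PROOF. For (a), take a finite subset $\Psi$, the assignment $v\equiv\bot$, and a rule $g$ of depth $d$. The types obeying $g$ form a compact responsive rectangle. By Propositions 2–4, it contains a belief-closed rectangle avoiding $\mathcal K[E^\psi]$ for every satisfiable $CB\psi\in\Psi$. As a substructure of a canonical structure, this rectangle is $v$-constant and follows $g$. Theorem 4 now applies.

For (b), let $\psi_1=B_BB_Ap\vee B_BB_Aq$. When nobody is uncertain, a rule of depth $d$ amounts to a recursion $x_k=f(x_{k+1},\ldots,x_{k+d})$, as in Example 1. This has a periodic solution, because every self-map of $\{p,q\}^d$ has a cycle. In the resulting structure $CB\psi_1$ is valid, so $\{CB\psi_1\}$ is safe. So is $\{CB\psi_0\}$, by (a) and Example 4.

Their union is not safe. The rule "always play $q$" forces any assignment satisfying Theorem 4(ii) to make $CB\psi_0$ false and $CB\psi_1$ true. But if $CB\psi_1$ is valid in a structure, then so is $\psi_1$, by introspection. If that structure also follows Bob's default, then $\psi_0$, and hence $CB\psi_0$, is valid in it. So no assignment satisfies (ii). □
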